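# A Short Correctness Proof of Forward Reachability for Bounded Timed-Arc Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** David, Jacobsen, Jacobsen and Srba gave a DBM-based reachability algorithm for bounded timed-arc Petri nets with transport arcs, inhibitor arcs and age invariants. It combines extrapolation, symmetry reduction and an inclusion ordering on symbolic markings. We give a short proof of its correctness under the original assumptions: the net is $k$-bounded, and the query imposes only lower bounds on the places selected for inclusion. One simulation on concrete markings justifies all three reductions, and the extrapolation is handled by a pointwise maximum of clock valuations. The proof avoids the monotonicity theorem for symbolic markings used in the original argument, and we show that this theorem is false as stated.

## 1 Introduction

In a timed-arc Petri net (TAPN), tokens have real-valued ages and arcs test these ages against intervals. David, Jacobsen, Jacobsen and Srba [5] designed a forward reachability algorithm for bounded TAPNs and implemented it in the tool TAPAAL. The algorithm enlarges zones by extrapolation. It also discards a symbolic marking when another one includes it, possibly after renaming tokens and adding further ones. The main result of [5] is that this algorithm terminates and answers reachability queries correctly (Lemmas 6.3–6.5 there).

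The argument in [5] has four stages. A symbolic transition system is related to the concrete one for a family of abstraction operators. The extrapolation is placed in this family. The symbolic system is claimed to be monotonic for the inclusion ordering. Finally, a symbolic run is traced through the lists of the algorithm. The theorems for the first three stages appear without proof in the published text.

We prove the same result, for the unchanged algorithm, with a single preorder on concrete markings. A marking is below another if the two agree up to irrelevant ages and extra tokens that cannot block anything. This preorder is a simulation. Neither extrapolation nor discarding changes the downward closure of the stored markings, so a negative answer leaves an inductive invariant in the passed list. The first and third stages are then unnecessary, and the fourth becomes one chain of inclusions. For the second we give a direct construction.

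We use only the standard operations on difference bound matrices (DBMs) without proof. The proof is complete at the end of Section 6. Section 7 returns to the two omitted stages: it proves the theorem of the first and gives a counterexample to that of the third.

**Related work.** The extrapolation comes from Behrmann, Bouyer, Larsen and Pelánek [2]. They prove its soundness for timed automata, in the more general setting of separate lower and upper constants, by analysing negative cycles in a constraint graph. We use two other known properties of difference constraints, and prove both: partial solutions extend one variable at a time (Dechter, Meiri and Pearl [6]), and solutions are closed under maximum (see Jeavons and Cooper [10]).

Justifying the pruning of zones by a concrete simulation is the established method for timed automata; see Herbreteau, Srivathsan and Walukiewicz [9] and the survey [4]. We follow that method, with a simulation that may also change the discrete state. Downward-closed invariants are familiar from well-structured transition systems [8], and the passed list is used as a certificate in [12]. For concrete TAPN markings, ages above place-dependent constants are identified in [1, 11], and [11] uses the monotonicity of nets without blocking features. Our preorder combines these two ideas place by place, using the conditions on places from [5].

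## 2 Timed-Arc Petri Nets

An *interval* is a nonempty interval of $\mathbb R_{\ge0}$ with endpoints in $\mathbb N_0\cup\{\infty\}$. Each finite end may be open or closed.

**Definition (TAPN).** A TAPN consists of disjoint finite sets $P$ of places and $T$ of transitions, input arcs $\mathit{IA}\subseteq P\times T$ and output arcs $\mathit{OA}\subseteq T\times P$. Each input arc has an interval $c(p,t)$, its *guard*. Each place has an interval $\iota(p)$ containing $0$, its *invariant*. An arc is a normal, transport or inhibitor arc. Inhibitor arcs are input arcs with guard $[0,\infty)$. The transport arcs at a transition $t$ are partitioned into pairs $(p,t),(t,q)$.

Let ${}^\bullet t$ be the set of places with a non-inhibitor arc to $t$, and $t^\bullet$ the set of places with an arc from $t$. A *token* is a pair $(p,a)$ of a place and an age $a\ge0$. A *marking* is a finite multiset of tokens.

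**Definition (Steps).** There are two kinds of step.

- A *delay* $\delta\ge0$ adds $\delta$ to all ages.
- A *firing* of $t$ requires all places with an inhibitor arc to $t$ to be empty. It removes one token $(p,a)$ with $a\in c(p,t)$ for each $p\in{}^\bullet t$, and adds one token to each $q\in t^\bullet$. Along a transport pair the added token inherits the age of the removed one. All other added tokens have age $0$.

A step is allowed only if every token $(p,a)$ of its result satisfies $a\in\iota(p)$.

We fix a net and an initial marking $M_0$ with all ages $0$. Let $\mathit{Reach}$ be the set of markings reachable from $M_0$. The net is *$k$-bounded* if each of them has at most $k$ tokens. In [5] a concrete firing checks invariants only for transported tokens. This is equivalent on reachable markings, which already satisfy the invariants.

Let $X_0$ be the set of markings obtained from $M_0$ by a delay. For a set $X$ of markings, let $\mathit{post}(X)$ be the set of markings obtained from $X$ by a firing followed by a delay. Consecutive delays can be merged and zero delays inserted, so $\mathit{Reach}$ is the least set that contains $X_0$ and is closed under $\mathit{post}$.

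## 3 Symbolic Markings

Fix $k$ such that $M_0$ has at most $k$ tokens, and let $\mathcal C=\{0,\dots,k\}$. A *valuation* is a map $v:\mathcal C\to\mathbb R_{\ge0}$ with $v(0)=0$. A *placement* is a map $pl:\{1,\dots,k\}\to P\cup\{\bot\}$, where $\bot$ marks unused indices and $\iota(\bot)=[0,\infty)$. The pair $(pl,v)$ *encodes* the multiset of tokens $(pl(i),v(i))$ with $pl(i)\ne\bot$. Let $(pl_0,v_0)$ encode $M_0$, with $v_0=0$.

Encodings, which are called markings in [5], take steps under the conditions of Section 2. A delay increases $v(1),\dots,v(k)$. A firing of $t$ uses a set $\mathit{IN}$ of indices: one in each place of ${}^\bullet t$, and $\max(0,|t^\bullet|-|{}^\bullet t|)$ unused ones. These move to $t^\bullet$, and any surplus to $\bot$, along a fixed pairing that respects the transport pairs. Those not transported are reset to $0$. Enough unused indices exist exactly when the result has at most $k$ tokens. Hence:

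> **(E)** The steps of an encoding encode exactly those steps of its marking that end with at most $k$ tokens.

In particular, for a $k$-bounded net the reachable encodings encode exactly $\mathit{Reach}$.

A *symbolic marking* is a pair $Z=(pl,W)$, where $W$ is a nonempty set of valuations. We write $\langle Z\rangle$ for the set of markings encoded by the pairs $(pl,v)$ with $v\in W$. For a set $L$ of symbolic markings, $\langle L\rangle=\bigcup_{Z\in L}\langle Z\rangle$.

We next recall from [5] which ages matter. Let $gc$ be the largest finite endpoint of an interval in the net. If a transport arc leaves $p$, let $mc(p)=gc$. Otherwise let $mc(p)$ be the largest finite endpoint of $\iota(p)$ and the guards $c(p,t)$. Put $mc(\bot)=0$. A place $p$ is *untimed* if no transport arc leaves it, and $\iota(p)$ and all guards $c(p,t)$ equal $[0,\infty)$.

**Definition (Equivalent Tokens).** For two tokens in the same place, write

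- $(p,a)\equiv(p,b)$ if $a=b$ or both ages exceed $mc(p)$;
- $(p,a)\sim(p,b)$ if $(p,a)\equiv(p,b)$ or $p$ is untimed.

Write $v\equiv_{pl}w$ if $(pl(i),v(i))\equiv(pl(i),w(i))$ for all $1\le i\le k$, including unused indices. All three relations are equivalences.

**Lemma 3.1.** *The following holds for each of $\equiv$ and $\sim$. If $(p,a)$ and $(p,b)$ are related, then*

1. *$(p,a+\delta)$ and $(p,b+\delta)$ are related for all $\delta\ge0$;*
2. *$a\in I$ if and only if $b\in I$, whenever $I$ is $\iota(p)$ or a guard $c(p,t)$;*
3. *$(q,a)$ and $(q,b)$ are related whenever a transport pair leads from $p$ to $q$.*

**Proof.** Part 1 is immediate. In part 2, the finite endpoints of $I$ are at most $mc(p)$, and $I=[0,\infty)$ if $p$ is untimed. In part 3, the place $p$ is not untimed and $mc(p)=gc\ge mc(q)$. ∎

## 4 Extrapolation of DBMs

A *DBM* $D$ has, for $i,j\in\mathcal C$, a bound
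$$D_{ij}=(d_{ij},\lhd_{ij})\in(\mathbb Z\times\{<,\le\})\cup\{(\infty,<)\},$$
with $D_{ii}=(0,\le)$ and $d_{0i}\le0\le d_{i0}$. A *solution* is a valuation with $v(i)-v(j)\lhd_{ij}d_{ij}$ for all $i,j$. The set of solutions is the *zone* $[D]$.

Bounds are added by adding their numbers, and the sum is strict if either summand is. A DBM is *canonical* if $D_{ij}$ is always at least as tight as $D_{il}+D_{lj}$. Every nonempty zone has a unique, computable canonical DBM, and zones are effectively closed under intersection, reset and delay [3, 7].

For $0\in S\subseteq\mathcal C$, a *partial solution on $S$* is a map $x:S\to\mathbb R$ with $x(0)=0$ that satisfies the bounds $D_{ij}$ with $i,j\in S$. Its values are nonnegative because $d_{0i}\le0$.

**Lemma 4.1.** *Let $D$ be canonical.*

1. *The pointwise maximum of two solutions is a solution.*
2. *Every partial solution $x$ on $S$ extends to a solution. Given $i\notin S$ and a real $b$ with $b<x(j)+d_{ij}$ for all $j\in S$, the extension can be chosen with $x(i)>b$.*

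**Proof.** For part 1, let $w=\max(x,y)$ and, say, $w(i)=x(i)$. Then $w(i)-w(j)\le x(i)-x(j)$.

For part 2, a value $a$ for a new index $i$ must satisfy
$$x(l)-d_{li}\lhd_{li}a\quad\text{and}\quad a\lhd_{ij}x(j)+d_{ij}\qquad(l,j\in S).$$
Each lower bound is compatible with each upper bound, because $x(l)-x(j)$ satisfies $D_{lj}$ and hence $D_{li}+D_{ij}$. Taking the tightest bound of each kind, we see that the admissible values form a nonempty interval with supremum $\min_{j\in S}(x(j)+d_{ij})$. Choose $a$ in this interval, above $b$ if required, and continue with the remaining indices. ∎

The next definition collects the extrapolation rules of [5] in one formula.

**Definition (Extrapolation).** Let $D$ be canonical and let $pl$ be a placement. Put $m_0=0$ and $m_i=mc(pl(i))$ for $i\geq 1$. Call an index $i$ *old* if $-d_{0i}>m_i$. The DBM $E=\mathit{ext}_{pl}(D)$ has the same diagonal as $D$ and, for $i\ne j$,
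$$E_{ij}=\begin{cases}(-m_j,<)&\text{if } i=0\text{ and } j\text{ is old},\\ (\infty,<)&\text{if } i\ne0\text{ and } (i\text{ is old, or } j\text{ is old, or } d_{ij}>m_i),\\ D_{ij}&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** *The operator $\mathit{ext}_{pl}$ has finite range. If $D$ is canonical and $E=\mathit{ext}_{pl}(D)$, then $[D]\subseteq[E]$, and for every $v\in[E]$ there is $w\in[D]$ with $v\equiv_{pl}w$.*

**Proof.** In the third case of the definition $j$ is not old, and
$$m_i\ \ge\ d_{ij}\ \ge\ d_{0j}-d_{0i}\ \ge\ d_{0j}\ \ge\ -m_j .$$
So every finite number in $E$ is an integer between $-gc$ and $gc$, and the range is finite. Bounds are only weakened, so $[D]\subseteq[E]$.

Let $v\in[E]$ and $S=\{j\mid v(j)\le m_j\}$. This set contains $0$. It contains no old index, by the first case of the definition. We claim that for all $j\in S$ and $i\in\mathcal C$,
$$E_{ij}=D_{ij}\qquad\text{or}\qquad v(j)+d_{ij}>m_i.\tag{1}$$
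Indeed, if $E_{ij}\ne D_{ij}$, then $d_{ij}>m_i$ or $i$ is old. In the former case (1) is clear. In the latter, $E_{0j}=D_{0j}$ and canonicity give
$$v(j)+d_{ij}\ \ge\ d_{ij}-d_{0j}\ \ge\ -d_{0i}\ >\ m_i.$$

For $i\in S$ we have $v(i)\le m_i$, so either alternative in (1) gives $v(i)-v(j)\lhd_{ij}d_{ij}$. Thus $v$ restricted to $S$ is a partial solution of $D$.

For $i\notin S$ we have $v(i)>m_i$, so either alternative gives $v(j)+d_{ij}>m_i$. By Lemma 4.1(2), some $w_i\in[D]$ agrees with $v$ on $S$ and has $w_i(i)>m_i$. Let $w$ be the pointwise maximum of these $w_i$, or $w=v$ if $S=\mathcal C$. Then $w\in[D]$ by Lemma 4.1(1), and $v\equiv_{pl}w$. ∎

## 5 Monotonicity of Concrete Markings

The algorithm has a parameter $P_{inc}\subseteq P$, the places selected for inclusion. Let $Q$ be the set of places in $P_{inc}$ that have invariant $[0,\infty)$ and no outgoing inhibitor arc.

**Definition (Concrete Ordering).** Write $M\preceq M'$ if the tokens of $M$ can be matched injectively with $\sim$-related tokens of $M'$ so that every unmatched token of $M'$ lies in $Q$.

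Matchings preserve places and can be composed, so $\preceq$ is a preorder. For a set $X$ of markings let ${\downarrow}X=\{M\mid M\preceq M'\text{ for some }M'\in X\}$.

**Lemma 5.1.** *If $M\preceq M'$ and $M$ steps to $M_1$, then $M'$ steps, by the same delay or transition, to some $M_1'$ with $M_1\preceq M_1'$. Consequently $\mathit{post}({\downarrow}X)\subseteq{\downarrow}\mathit{post}(X)$.*

**Proof.** Let $M'$ take the same delay, or fire the same transition $t$ using the partners of the tokens used by $M$. These partners satisfy the guards by Lemma 3.1(2). A place that inhibits $t$ is empty in $M$ and lies outside $Q$, so it is empty in $M'$.

In the two results, match the tokens produced along the same arc and keep the rest of the matching. Partners are related by Lemma 3.1(1) and (3), or because both are new tokens of age $0$. The unmatched tokens still lie in $Q$. Finally, $M_1'$ satisfies the invariants: its matched tokens do so by Lemma 3.1(2), and its unmatched tokens by the choice of $Q$. ∎

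We now compare $\preceq$ with the ordering that the algorithm tests. For $Z=(pl,W)$, let $\mathit{inc}(Z)$ be the set of indices $i$ such that $pl(i)\in Q$ and

- $pl(i)$ is untimed, or
- $v(i)>mc(pl(i))$ for all $v\in W$.

In [5] the last condition is expressed through $\inf_{v\in W}v(i)$, in two cases according to whether the infimum is attained. Let $\mathit{eq}(Z)$ be the set of all other indices with $pl(i)\ne\bot$.

**Definition (Inclusion Ordering [5]).** For $Z=(pl,W)$ and $Z'=(pl',W')$, write $Z\sqsubseteq Z'$ if both conditions below hold.

1. There is a place-preserving bijection $h:\mathit{eq}(Z)\to\mathit{eq}(Z')$ such that for each $v\in W$ some $v'\in W'$ satisfies $(pl(i),v(i))\equiv(pl'(h(i)),v'(h(i)))$ for all $i\in\mathit{eq}(Z)$.
2. In every place, $\mathit{inc}(Z')$ has at least as many indices as $\mathit{inc}(Z)$.

**Lemma 5.2.** *The relation $\sqsubseteq$ is a preorder, and $Z\sqsubseteq Z'$ implies $\langle Z\rangle\subseteq{\downarrow}\langle Z'\rangle$.*

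**Proof.** Reflexivity is clear, and transitivity follows by composing the bijections and the inequalities.

Given $v\in W$, take $h$ and $v'$ from condition 1. By condition 2 we can extend $h$ with a place-preserving injection $\mathit{inc}(Z)\to\mathit{inc}(Z')$. Each new pair of tokens is $\sim$-related, since its place $p$ is untimed or both ages exceed $mc(p)$. The unmatched tokens have indices in $\mathit{inc}(Z')$, so they lie in $Q$. ∎

## 6 Correctness of the Reachability Algorithm

A *predicate* $\psi$ is built with $\wedge$ and $\vee$ from atoms $p\bowtie n$, where $n\in\mathbb N_0$ and ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$. An atom compares the number of tokens in $p$ with $n$. Ages play no role, so $\psi$ can also be evaluated on symbolic markings. The query $\mathsf{EF}\,\psi$ holds if some marking in $\mathit{Reach}$ satisfies $\psi$. Queries $\mathsf{AG}\,\psi$ reduce to these by negation.

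A place is *monotonicity-breaking* if it occurs in an atom with $<$, $\le$, $=$ or $\ne$. As in [5], we assume that $P_{inc}$ contains no such place. Going up in $\preceq$ can only increase token counts, and only in $Q\subseteq P_{inc}$. Hence
$$M\models\psi\ \text{ and }\ M\preceq M'\quad\text{imply}\quad M'\models\psi.\tag{2}$$

The initial symbolic marking $Z_0$ has placement $pl_0$. Its zone is the extrapolation of the zone obtained from $v_0$ by all allowed delays.

The set $\mathit{succ}(Z)$ for $Z=(pl,W)$ is computed as follows (Algorithm 1 of [5]). For each $t$ and $\mathit{IN}$, form the zone of all valuations obtained from $W$ by firing $t$ with $\mathit{IN}$ and then delaying. If it is nonempty, let $D'$ be its canonical DBM and $pl'$ the new placement, and put $(pl',[\mathit{ext}_{pl'}(D')])$ into $\mathit{succ}(Z)$.

The search (Algorithm 2 of [5]) is the following.

```
 1  if Z0 ⊨ ψ then return YES
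 2  PASSED := ∅;  WAITING := {Z0}
 3  while WAITING ≠ ∅ do
 4      move some Z from WAITING to PASSED
 5      for each Z' in succ(Z) do
 6          if no Z'' in PASSED ∪ WAITING has Z' ⊑ Z'' then
 7              delete from both lists every Z'' with Z'' ⊑ Z'
 8              if Z' ⊨ ψ then return YES
 9              add Z' to WAITING
10  return NO
```

The test $\sqsubseteq$ is decidable on zones, since for each of the finitely many $h$ it is a sentence of linear real arithmetic. Its cost does not concern us here.

Let $\mathit{post}_k(X)$ be the set of markings in $\mathit{post}(X)$ with at most $k$ tokens. By Theorem 4.2, extrapolation loses no marking and adds only markings that are below existing ones. Together with (E), this gives
$${\downarrow}\langle Z_0\rangle={\downarrow}X_0\qquad\text{and}\qquad{\downarrow}\langle\mathit{succ}(Z)\rangle={\downarrow}\mathit{post}_k(\langle Z\rangle).\tag{3}$$

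Write $L$ for the union of the two lists. Unless the algorithm stops at line 8, whatever line 7 deletes is below the symbolic marking that line 9 inserts. Since $\sqsubseteq$ is a preorder, the following holds whenever line 6 or line 10 is reached:

> **(C)** $Z_0$, and every successor already treated by the inner loop, is $\sqsubseteq$-below some member of $L$.

**Lemma 6.1.** *The algorithm terminates.*

**Proof.** There are finitely many placements, so by Theorem 4.2 only finitely many symbolic markings can be generated. By (C) and line 6, none enters WAITING twice. Each round of the outer loop removes one from WAITING. ∎

**Lemma 6.2.** *Every generated $Z$ satisfies $\langle Z\rangle\subseteq{\downarrow}\mathit{Reach}$. If the answer is YES, then $\mathsf{EF}\,\psi$ holds.*

**Proof.** The set ${\downarrow}\mathit{Reach}$ contains $X_0$ and is closed under $\mathit{post}$ by Lemma 5.1. The first claim therefore follows from (3) by induction. If the answer is YES, then a generated $Z$ satisfies $\psi$. As $\langle Z\rangle$ is nonempty, some marking in ${\downarrow}\mathit{Reach}$ satisfies $\psi$. By (2), so does a marking in $\mathit{Reach}$. ∎

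**Lemma 6.3.** *If the net is $k$-bounded and the answer is NO, then $\mathsf{EF}\,\psi$ does not hold.*

**Proof.** Consider $L$ at line 10 and put $J={\downarrow}\langle L\rangle$. Since WAITING is empty, all successors of members of $L$ have been treated. By (C) and Lemma 5.2, the set $J$ contains $\langle Z_0\rangle$ and $\langle\mathit{succ}(L)\rangle$. In particular $X_0\subseteq J$ by (3).

By Lemmas 6.2 and 5.1 we have $\mathit{post}(\langle L\rangle)\subseteq{\downarrow}\mathit{Reach}$. All markings in the latter set have at most $k$ tokens, so $\mathit{post}(\langle L\rangle)=\mathit{post}_k(\langle L\rangle)$. Lemma 5.1 and (3) now give
$$\mathit{post}(J)\ \subseteq\ {\downarrow}\mathit{post}(\langle L\rangle)\ =\ {\downarrow}\langle\mathit{succ}(L)\rangle\ \subseteq\ J .$$
Hence $\mathit{Reach}\subseteq J$. Every member of $L$ failed the test for $\psi$ before it was inserted, so by (2) no marking in $J$ satisfies $\psi$. ∎

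The three lemmas give the main result of [5].

**Theorem 6.4.** *Let a marked TAPN be $k$-bounded, let $\psi$ be a predicate, and let $P_{inc}$ contain no monotonicity-breaking place of $\psi$. For every search order the algorithm terminates, and it returns YES if and only if $\mathsf{EF}\,\psi$ holds.*

Boundedness was used only in Lemma 6.3. Termination and the correctness of YES therefore hold for any net whose initial marking has at most $k$ tokens, under the same assumption on $P_{inc}$.

## 7 The Symbolic Semantics Revisited

This section is not needed for Theorem 6.4. Our Theorem 4.2 contains Lemma 4.1 and Theorem 4.2 of [5]. The other two theorems of [5] concern its symbolic transition system.

A *symbolic step* from $(pl,W)$ first forms the exact, nonempty result $(pl',W')$, either of all delays or of firing a fixed $t$ with a fixed $\mathit{IN}$. It then enlarges $W'$ to a set $W''$ by adding valuations that are $\equiv_{pl'}$-equivalent to members of $W'$. An *abstraction* $\alpha$ is a rule that chooses $W''$ from $pl'$ and $W'$. A step is *exact* if $W''=W'$. Symbolic runs start in $(pl_0,\{v_0\})$.

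**Proposition 7.1 ([5, Theorem 3.1]).** *If a symbolic run reaches $(pl,W)$, then the encoding $(pl,v)$ is reachable for some $v\in W$. Conversely, fix an abstraction $\alpha$. Every reachable encoding belongs to the last symbolic marking of a run that begins and ends with a delay and alternates $\alpha$-abstracted delays with exact firings.*

**Proof.** Let $v\equiv_{pl}u$. By Lemma 3.1 for $\equiv$, the encoding $(pl,u)$ can copy any step of $(pl,v)$, with the same delay or the same $t$ and $\mathit{IN}$, and the results are equivalent.

We show by induction along the run that every $v\in W$ is equivalent to some $u\in W$ with $(pl,u)$ reachable. This is true initially. After a step, each member of $W''$ is equivalent to a successor in $W'$ of some $v\in W$. Copying that concrete step from the corresponding $u$ gives an equivalent, reachable member of $W'\subseteq W''$. Since the sets are nonempty, the first claim follows.

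For the converse, merge delays and insert zero delays so that the concrete run alternates. Then follow it symbolically. Each symbolic step retains the concrete successor. ∎

Theorem 5.1 of [5] asserts the following for every abstraction: if $Z_1\sqsubseteq Z_2$ are reachable symbolic markings and $Z_1$ steps to $Z_1'$, then $Z_2$ steps to some $Z_2'$ with $Z_1'\sqsubseteq Z_2'$.

**Proposition 7.2.** *This assertion fails for exact steps in a 2-bounded net with only normal arcs and trivial invariants.*

**Proof.** Take places $p,q$ with one initial token each, indexed $1$ and $2$, and let $P_{inc}=\{p,q\}$. There are three transitions.

| Transition | Input place | Guard | Output place |
|---|---|---|---|
| $r$ | $p$ | $[0,\infty)$ | $p$ |
| $s$ | $p$ | $[0,0]$ | none |
| $t$ | $q$ | $[1,1]$ | none |

Thus $mc(p)=0$, $mc(q)=1$, and neither place is untimed. A delay reaches $Z_1=(pl_0,\{v\mid v(1)=v(2)\})$. Firing $r$ and delaying again reaches $Z_2=(pl_0,\{v\mid v(1)\le v(2)\})$. Both contain the zero valuation, so $\mathit{eq}(Z_1)=\mathit{eq}(Z_2)=\{1,2\}$ and $Z_1\sqsubseteq Z_2$.

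Firing $t$ from $Z_1$ gives a symbolic marking $Z_1'$ whose token in $p$ has age exactly $1$. Hence $1\in\mathit{inc}(Z_1')$. By condition 2 of the inclusion ordering, any $Z_2'$ with $Z_1'\sqsubseteq Z_2'$ needs a token in $p$ whose age is positive in all valuations. No successor of $Z_2$ has one: firing $s$ empties $p$, while a delay, $r$ and $t$ all admit $v(1)=0$ in the result. ∎

The obstruction is that enlarging a zone can move an index from $\mathit{inc}$ to $\mathit{eq}$. The preorder $\preceq$ does not classify tokens by the zone that contains them, so the obstruction does not affect our proof.

## 8 Conclusion

We proved the reachability algorithm of [5] correct under its original assumptions, using one simulation on concrete markings and one inductive invariant. This also closes the gap caused by the failure of symbolic monotonicity, with no change to the algorithm. The inclusion ordering enters only through Lemma 5.2. Theorem 6.4 therefore remains true for any decidable preorder $\sqsubseteq$ such that $Z\sqsubseteq Z'$ implies $\langle Z\rangle\subseteq{\downarrow}\langle Z'\rangle$.
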